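# The Exact Uniqueness Threshold for Multi-way Clustering by Super-symmetric Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when a probabilistic assignment of $m$ points to $k\ge2$ clusters can be read off from the affinities of $n$-tuples of distinct points. Shashua, Zass and Hazan showed that an assignment yields a super-symmetric non-negative factorization of a hyper-stochastic array. We find the exact range in which the converse holds. For $4\le n\le m-4$, normalizing and factoring the array recovers almost every assignment if and only if $km<\binom mn$. No uniform prior on the clusters is needed. When $km=\binom mn$, the factorizations are finite in number, yet an open set of assignments admits a second non-negative one. We also classify generic uniqueness over the complex numbers for all $2\le n\le m-2$.

## 1. INTRODUCTION

Let $P$ be an $m\times k$ row-stochastic matrix, with $P_{ir}$ the probability that point $i$ belongs to cluster $r$. If the labels are independent, the points of an $n$-element set $I$ share a cluster with probability

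$$K_I=\sum_{r=1}^k\prod_{i\in I}P_{ir}.\qquad(1)$$

Shashua, Zass and Hazan [16] based a clustering method on this identity. They showed that balanced clusters make the full affinity array hyper-stochastic. Their method rescales the input to a hyper-stochastic array and then computes a super-symmetric non-negative tensor factorization (SNTF). It discards entries with a repeated index, which leaves $N=\binom mn$ entries.

The equivalence between clustering and SNTF is proved in [16] in one direction: every assignment gives a factorization. To interpret the output, one also needs every factorization to give back the assignment. We determine for which $m,n,k$ this is so.

### 1.1 Previous Work on Uniqueness

For symmetric tensors with *all* entries known, the problem was solved in three stages. Alexander and Hirschowitz [2] determined when the factorizations are finite in number. Chiantini, Ottaviani and Vannieuwenhoven [8] completed the classification of uniqueness when there are fewer parameters than entries. Galuppi and Mella [12] settled the case in which the two numbers are equal. For $n=3$ and $n=m-3$, these theorems transfer to our setting by a change of coordinates, and we use them as base cases.

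Less is known in other degrees when repeated indices are missing. The arrays in question form the secant varieties of the hypersimplex, whose dimensions were studied by Alexandr, Kileel and Sturmfels [3]. Guo, Nie and Yang [13] give a recovery algorithm for $n=3$ and small $k$. The strongest general bound we know in the literature follows from Blomenhofer and Casarotti [4, Theorem 1.1], applied to the group of permutations and rescalings of the points. It gives finiteness for $k\le N/m-m$. With the criterion of Massarenti and Mella [14], it leads to uniqueness for $k\le N/m-m-1$.

Dimensions alone do not finish the problem. The criterion of [14] requires $(k+1)m\le N$, so it never applies to $k=\lfloor N/m\rfloor$.

### 1.2 Contribution of this Work

We decide generic uniqueness for every $k$. This gives the counterparts of both [8] and [12] for arrays without repeated indices. For $4\le n\le m-4$ and $km=N$, the second factorization we construct is positive, so the ambiguity affects the clustering problem itself.

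The main tool is a degeneration that divides a linear system into two smaller ones whose dimensions can be adjusted in steps of one. Its first consequence is the dimension formula conjectured in [3], which we use as an intermediate step. We then follow Hessians through the degeneration to prove uniqueness, and real trisecant lines to disprove it.

Several ideas come from earlier work. Passing to singular hypersurfaces is Terracini's method. The Hessian criterion is tangential weak defectivity [5, 7]. Splitting along a variable is a form of the methods in [1, 2, 10]. The relation between tangential projections and multiple factorizations is used in [12, 15].

## 2. RECOVERING THE ASSIGNMENT FROM THE NORMALIZED ARRAY

Throughout, $2\le n\le m-2$ and $I$ ranges over the $n$-subsets of $\{1,\dots,m\}$. Define

$$\varphi(g)=\Big(\prod_{i\in I}g_i\Big)_I,\qquad \Phi(G)=\sum_{r=1}^k\varphi(g_r)\quad\text{for }G=[g_1,\dots,g_k].$$

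Thus eqn. 1 reads $K=\Phi(P)$. The normalization of [16] repeatedly divides $K_I$ by $\prod_{i\in I}a_i^{1/n}$, where $a_i=\sum_{I\ni i}K_I$. Summing over ordered tuples instead would change the limit only by a constant factor. The scheme is an instance of generalized iterative scaling [9], and we recall the fact we need.

**PROPOSITION 1.** *If all $K_I>0$, there is exactly one positive $d$ for which $F_I=K_I\prod_{i\in I}d_i$ has all sums $a_i$ equal to 1. The normalization converges to $F$.*

**Proof:** Put $u(I)=\sum_{i\in I}u_i$ and $\Theta(u)=\sum_IK_Ie^{u(I)}-\sum_iu_i$. The map $u\mapsto(u(I))_I$ is injective, and $\sum_iu_i$ is a positive multiple of $\sum_Iu(I)$. Hence $\Theta$ is strictly convex and coercive. Its gradient is $(a_i-1)_i$, with $a_i$ computed from the rescaled array. By the arithmetic-geometric mean inequality, the total mass after a step is at most $m/n$. Each step therefore lowers $\Theta$ by at least $\frac1n\sum_i(a_i-1-\log a_i)$, and so $a_i\to1$. □

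Call $G\in\mathbb C^{m\times k}$ *identifiable* if every $G'\in\mathbb C^{m\times k}$ with $\Phi(G')=\Phi(G)$ has the same terms $\varphi(g_r)$, up to order. If $g$ has no zero entry, $\varphi(g)$ determines it up to an $n$-th root of unity. A property holds for *general* parameters if it holds outside a proper algebraic subset. Our main result is the following.

**PROPOSITION 2.** *Let $k\ge2$.*

*(a) A general $G$ is identifiable if and only if*

$$3\le n\le m-3,\qquad km<N,\qquad (m,n,k)\ne(6,3,3).\qquad(2)$$

*(b) If $km=N$ and $4\le n\le m-4$, there is a non-empty open set of positive $G$ for which $\Phi(G)$ has a second positive factorization.*

*(c) If $km>N$ or $n\in\{2,m-2\}$, then for almost every positive $G$ the array $\Phi(G)$ has infinitely many positive factorizations.*

**Proof:** See Section 3. □

**PROPOSITION 3.** *Under eqn. 2, the following holds for almost every assignment $P$. If $F$ is the normalized array of $\Phi(P)$, then every non-negative $m\times k$ minimizer of $\|F-\Phi(G)\|^2$ equals $P$ after its rows are divided by their sums and its columns are reordered. In cases (b) and (c) of Proposition 2, the assignments in a set of positive measure each share their normalized array with an assignment that is not a relabeling.*

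**Proof:** Every positive $G$ is uniquely of the form $\operatorname{diag}(d)P$, and identifiability does not depend on $d$. So for almost every $P$, all these matrices are identifiable. By Proposition 1, $F=\Phi(\operatorname{diag}(d)P)$ for some $d$. The minimum is therefore zero, and the minimizers are the column permutations of $\operatorname{diag}(d)P$.

Conversely, let $\operatorname{diag}(d)P$ and $\operatorname{diag}(d')P'$ be different factorizations of one array. By Proposition 1, $P$ and $P'$ have the same normalized array. If $P'$ were a relabeling of $P$, then $\varphi(d)=\varphi(d')$, so $d=d'$ and the factorizations would coincide. □

These statements have three limits. They concern global minimizers, and do not say that a descent method finds one. For $(6,3,3)$, and for $km=N$ with $n\in\{3,m-3\}$, we obtain only a complex second factorization. Finally, the exactly balanced assignments have measure zero, and for them we prove only local uniqueness (Section 3.3).

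## 3. THE UNIQUENESS ARGUMENT

Let $V(m,n)$ be the space of multilinear forms of degree $n$ in $m$ variables. It is dual to $\mathbb C^N$ through $\langle f,\varphi(g)\rangle=f(g)$. The annihilator of the image of $d\Phi(G)$ is

$$L(G)=\{f\in V(m,n):\nabla f(g_r)=0\text{ for all }r\},$$

the space of forms *singular* at the columns of $G$. By Euler's identity, these forms also vanish there. Call $G$ *regular* if $\dim L(G)=N-km$, that is, if $d\Phi(G)$ is injective. Write $x_+=\max(x,0)$.

**PROPOSITION 4.** *Let $3\le n\le m-3$.*

*(D) For general $G$, $\dim L(G)=(N-km)_+$.*

*(H) Under eqn. 2, for general $G$ the Hessians $\nabla^2f(g_1)$, $f\in L(G)$, have common kernel $\mathbb Cg_1$.*

*(T) If $km=N$, there are vectors $g_1,\dots,g_{k-1},g,g'$ without zero entries, with $g,g'$ not proportional, such that $[g_1,\dots,g_{k-1},g]$ and $[g_1,\dots,g_{k-1},g']$ are regular and $f(g)=f(g')$ for all $f\in L(g_1,\dots,g_{k-1})$. If $4\le n\le m-4$, all these vectors can be chosen positive.*

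**Proof:** The *complement* map $f\mapsto x_1\cdots x_mf(1/x)$ exchanges $V(m,n)$ and $V(m,m-n)$. Away from the coordinate hyperplanes, it preserves singular points and changes their Hessians by a congruence. Dually, replacing each $I$ by its complement identifies the arrays $\varphi(g)$ with non-zero entries in the two degrees, and preserves positivity. So we may exchange $n$ and $m-n$.

Let $n=3$. A cubic is multilinear exactly when it is singular at the $m$ coordinate points. Hence $L(G)$ is the space of all cubics singular at $m+k$ general points. For $m\ge6$, the following is known about cubics in $m$ variables singular at $R$ general points.

- They form a space of dimension $\big(\binom{m+2}3-Rm\big)_+$ [2].
- If this space is non-zero, its common singular locus consists of the $R$ points, unless $(m,R)=(6,9)$ [8, Theorem 1.2].
- They do not define a birational self-map of $\mathbb P^{m-1}$ [12].

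The first fact is (D), since $\binom{m+2}3-m^2=\binom m3$.

For (H), consider, for any $n$, the map

$$\psi:([g_1],\dots,[g_k])\mapsto L(G)$$

from regular tuples of directions to a Grassmannian. Differentiating $\nabla f(g_r)=0$ gives

$$(u_1,\dots,u_k)\in\ker d\psi\iff\nabla^2f(g_r)u_r=0\ \text{ for all }r\text{ and all }f\in L(G).\qquad(3)$$

For $n=3$, the second fact makes $\psi$ generically finite. Its differential is then generically injective, which gives (H).

For (T), the map defined by $L(g_1,\dots,g_{k-1})$ is dominant by (D), and is not birational. Take $g,g'$ in a general fiber and rescale $g'$.

The cases $4\le n\le m-4$ are proved in Appendices A, B and C. □

### 3.1 One Factorization or Two

**PROPOSITION 5.** *If $km<N$, then (D) and (H) imply that a general $G$ is identifiable.*

**Proof:** By symmetry, (H) holds at every column. By eqn. 3 there is a dense open set $\Omega$ of regular matrices, stable under rescaling columns, on whose directions $\psi$ has finite fibers.

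The image of $\Phi$ has dimension $km$, and the image of the complement of $\Omega$ has smaller dimension. So for general $G$, every $G'$ with $\Phi(G')=\Phi(G)$ lies in $\Omega$. Also, $\Phi(G)$ is a smooth point of the closure of the image. Both differentials map onto the tangent space there, so $L(G')=L(G)$.

Fix general directions $[g_r]$ and vary the scales, so that $\Phi(G)$ is a general element of $E=\operatorname{span}\{\varphi(g_r)\}$. Only finitely many tuples of directions $[g'_r]$ can occur. A tuple whose span does not contain $E$ cannot represent a general element of $E$. Hence the $\varphi(g'_r)$ also span $E$.

The general position lemma [5] says that the span of $k$ general points of an irreducible non-degenerate projective variety of codimension at least $k$ meets the variety only in those points. Here the codimension is $N-m\ge k$. So each $\varphi(g'_r)$ is a multiple of one of the original terms, and linear independence forces the terms to agree. □

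**PROPOSITION 6.** *Property (T) gives a non-empty Euclidean open set of matrices with a second factorization. If the vectors in (T) are positive, this holds among positive matrices.*

**Proof:** The map

$$\Psi_\delta(u,h)=\varphi(h)+\frac1\delta\sum_{r<k}\big(\varphi(g_r+\delta u_r)-\varphi(g_r)\big)$$

is polynomial in $\delta$, with $\Psi_0(u,h)=\varphi(h)+\sum_{r<k}d\varphi(g_r)u_r$. By (T), $\Psi_0(0,g)=\Psi_0(u',g')$ for some $u'$, and $d\Psi_0$ is invertible at both points. By the implicit function theorem, $\Psi_\delta$ takes a common value at two nearby points for small $\delta>0$.

The two corresponding matrices $[g_1+\delta u_1,\dots,g_{k-1}+\delta u_{k-1},\delta^{1/n}h]$ have the same image under $\Phi$. Their small columns are not proportional, so they are different factorizations. Both are regular, so $\Phi$ is open near both. □

### 3.2 Summary: Proof of Proposition 2

Propositions 4 and 5 give uniqueness under eqn. 2. Propositions 4 and 6 give (b), and non-uniqueness whenever $km=N$ and $3\le n\le m-3$.

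If $km>N$, then near a general positive $G$ the rank of $d\Phi$ is constant and less than $km$, so the fiber has positive dimension. If $n=2$, then $\Phi(GO)=\Phi(G)$ for every rotation $O$. The case $n=m-2$ follows by complement. This proves (c).

It remains to treat $(6,3,3)$. The six coordinate points and three general columns lie on an elliptic normal sextic $C$ [8, Proposition 2.1]. On $C$, multilinear cubics are sections of a line bundle of degree $18-12=6$. Regularity shows that they give all six independent sections. So $\varphi(C)$ is again an elliptic normal sextic. A general point of its span lies on two trisecant planes [6, Proposition 5.2]. Thus non-identifiable matrices come arbitrarily close to a general $G$. □

### 3.3 Sampled Entries and Balanced Clusters

Under eqn. 2, a fixed set of fewer than $(k+1)m$ entries already determines a general $G$. Start with the $m$ sets consisting of $\{1,\dots,n\}$, the sets obtained from it by replacing $n$ with some $j>n$, and those obtained by replacing some $i<n$ with $n+1$. These entries of $\varphi(g)$ determine $g$ up to a root of unity. Extend them to $km$ independent rows of $d\Phi$. Then $L(G)$ has a basis whose members each use one further monomial, and at most $m-1$ of these members are needed for (H). The proof of Proposition 5 applies to the resulting entries.

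Every positive matrix can be balanced by scaling its rows and columns [17], and such scalings preserve regularity. Balanced assignments form a convex set. So when $3\le n\le m-3$ and $km\le N$, almost every balanced assignment is regular, and its factorization is isolated.

## 4. EXAMPLES

The table compares the largest $k$ covered by the bound from [4, 14] with the exact answer.

| $(m,n)$ | $N/m$ | earlier bound | largest $k$ with almost sure recovery |
|---|---|---|---|
| (8,4) | 8.75 | none | 8 |
| (10,5) | 25.2 | 14 | 25 |
| (12,4) | 41.25 | 28 | 41 |
| (21,4) | 285 | 263 | 284 |

The last row has the size of the face clustering experiment in [16]. At $k=285$, parameters and entries both number 5985, and recovery fails on an open set.

## APPENDIX

## A. PROOF OF (D): THE DEGENERATION

Put $M=m-2$ and $\kappa=N/m$. We use induction on $m$, so (D) is available in fewer variables. Let $4\le n\le m-4$. It suffices to treat $k=\lceil\kappa\rceil-1$ and $k=\lceil\kappa\rceil$. By semicontinuity, one matrix $G$ with the stated dimension is enough.

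### A.1 Three Elementary Tools

*Point conditions.* Let $E\ne0$ be a space of polynomials, and let $E_x$ be the subspace vanishing at a general point $x$. Then $\dim E_x=\dim E-1$. If $\dim E\ge2$, the hyperplane $E_x$ varies with $x$, so it meets any dense open subset of $E$ fixed in advance.

*Limits.* Suppose every limit of elements of subspaces $L_\epsilon$, as $\epsilon\to0$, lies in a subspace $L_0$. By compactness of Grassmannians, $\dim L_\epsilon\le\dim L_0$ for small $\epsilon$. If equality holds, then $L_\epsilon\to L_0$.

*Splitting.* Write $f=A(z)+tB(z)$. Singularity at $(z,0)$ means $\nabla A(z)=0$ and $B(z)=0$. Singularity at $(z,1/\epsilon)$ implies $A(z)=0$ and $\nabla B(z)=-\epsilon\nabla A(z)$. In the limit, which we call placing the point at $t=\infty$, this gives $A(z)=0$ and $\nabla B(z)=0$. At such a singular point, congruence by $\operatorname{diag}(\epsilon^{1/2}I,-\epsilon^{-3/2})$ turns the Hessian into

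$$\begin{pmatrix}\nabla^2B+\epsilon\nabla^2A&\nabla A\\ \nabla A^\top&0\end{pmatrix}.\qquad(4)$$

### A.2 Four Types of Points

Use variables $x\in\mathbb C^M$, $s$ and $t$. Write the elements of $V(m,n)$ as

$$f=\epsilon^2p+sq+t(v+sw),$$

where $p,q,v,w$ are multilinear forms in $x$ of degrees $n,n-1,n-1,n-2$. Put $A=p+sq$ and $B=v+sw$.

Let $k=a+b+\lambda$. Let $e=2$ if $km=N$, and $e=0$ otherwise. Place the columns as follows, each with its own general $x$ and $\sigma$.

| type | number | position | limit condition on $A$ | limit condition on $B$ |
|---|---|---|---|---|
| $\alpha$ | $a-e$ | $(x,\epsilon^2\sigma,0)$ | $\nabla A(x,\sigma)=0$ | $v(x)=0$ |
| $\alpha'$ | $e$ | $(x,\sigma,0)$ | $\nabla q(x)=0,\ p(x)=0$ | $B(x,\sigma)=0$ |
| $\beta$ | $b$ | $(x,\sigma,1/\epsilon)$ | $q(x)=0$ | $\nabla B(x,\sigma)=0$ |
| $\gamma$ | $\lambda$ | $(x,1,\epsilon)$ | $\nabla q(x)=0$ | $v(x)=w(x)=0$ |

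Row $\alpha$ follows directly from $\nabla f=0$, and row $\beta$ follows from splitting. For the other rows, use also

$$0=f-s\partial_sf=\epsilon^2p+tv.$$

At $\alpha'$ this gives $p=0$. At $\gamma$ it gives $v=-\epsilon p$, while $\partial_tf=0$ gives $v+w=0$.

Let $L_A$ and $L_B$ be the spaces defined by the last two columns of the table. All limits of solutions $(A,B)$ lie in $L_A\oplus L_B$. The expected dimensions are

$$j_A=\tbinom{m-1}{n}-(M+1)a-M\lambda-b,\qquad j_B=\tbinom{m-1}{n-1}-(M+1)b-2\lambda-a,$$

and $j_A+j_B=N-km$.

Let $\mathcal A$ consist of the $A$ satisfying the $\alpha,\alpha',\gamma$ conditions. Let $\mathcal B_0$ consist of the $B$ satisfying the $\beta$ conditions, and let $\mathcal B\subseteq\mathcal B_0$ also satisfy the $\gamma$ conditions. Call $(a,b,\lambda)$ *admissible* if:

- (C0) $j_A,j_B>0$ when $km<N$, and $j_A,j_B\le0$ otherwise;
- (C1) no non-zero $p$ is singular at $a-e$ general points;
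- (C2) $\dim\mathcal A\le b+(j_A)_+$;
- (C3) no non-zero $w$ is singular at $b$ general points and vanishes at $\lambda$ others;
- (C4) $b+\lambda<\binom M{n-2}$.

**PROPOSITION 7.** *For an admissible triple, $\dim L_A=(j_A)_+$ and $\dim L_B=(j_B)_+$, and hence (D) holds. If $\mathcal B\ne0$, then $\dim\mathcal B=a+j_B$, and any given dense open subset of $\mathcal B_0$ meets $\mathcal B$ for general $\gamma$ points.*

**Proof:** By (C1), the map $A\mapsto q$ is injective on $\mathcal A$. The $\beta$ conditions are thus $b$ general point conditions, and (C2) gives $\dim L_A$.

By (C3), the map $B\mapsto v$ is injective on $\mathcal B$. The $\alpha$ and $\alpha'$ conditions are thus $a$ general point conditions. It remains to prove the last sentence of the proposition.

Suppose $\mathcal B\neq0$. By induction, $\dim\mathcal B_0=a+j_B+2\lambda$, so $\dim\mathcal B\ge a+j_B$. If $w$ vanished identically on $\mathcal B$, induction would give

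$$\dim\mathcal B\le\tbinom M{n-1}-Mb-\lambda=a+j_B-\Big(\tbinom M{n-2}-b-\lambda\Big),$$

contrary to (C4). So a general member has $v\ne0$ and $w\ne0$.

We claim that $v$ and $w$ are coprime. Over the configurations where $\dim\mathcal B$ is minimal, the spaces $\mathcal B$ form an irreducible vector bundle, on which permutations of the $x$ variables act. The set of variables occurring in $\gcd(v,w)$ is constant on a dense open subset, so it is invariant under all permutations. It is therefore empty or contains every variable. In the second case, multilinearity makes both cofactors constant, which is impossible since $\deg v\ne\deg w$.

Fix general $\beta$ points. The variety of pairs consisting of $\lambda$ general $\gamma$ points and a form $B\in\mathcal B$ has dimension $\lambda M+\dim\mathcal B$. Since $\{v=w=0\}$ has codimension two, the general fiber of its projection to $\mathcal B_0$ has dimension at most $\lambda(M-2)$. The image has dimension at least $\dim\mathcal B+2\lambda\ge\dim\mathcal B_0$. So equality holds and the projection is dominant. □

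### A.3 Choosing the Numbers

By complement we may assume $n\le m/2$, except that we replace $(10,4,21)$ by $(10,6,21)$.

*A sufficient test.* For $m\ge9$ and $n\le m/2$, conditions (C1)–(C4) follow from

$$b\ge M-2,\qquad M(a-e)\ge\tbinom Mn,\qquad b+\lambda<\tbinom M{n-2}\le Mb+\lambda.\qquad(5)$$

Indeed, (C1) follows by induction, and so does (C3) when $n\ge5$. When $n=4$, the quadric $w$ has $M-2$ general kernel vectors. It is then a binary quadric vanishing at the images of the $M$ coordinate points, so it is zero.

For (C2), split $A$ along $s$. Send

$$a^*=\Big\lfloor\big(\tbinom Mn-a\big)/(M-1)\Big\rfloor$$

of the $\alpha$ points to $s=0$, and the rest to $s=\infty$. Here $a^*\ge0$ because $a\le\kappa+1\le\binom Mn$, and $a^*\le a-e$ by eqn. 5.

In the limit, $p$ is singular at $a^*$ points and vanishes at $a-a^*$ others. This leaves dimension $\rho$ with $0\le\rho\le M-2$. The form $q$ is singular at $a-a^*+\lambda$ points and vanishes at $a^*$ others, which leaves dimension $(b+j_A-\rho)_+$. The sum is at most $\max(M-2,b+j_A)$, and (C2) follows.

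*The general choice.* Suppose $n=4$ and $m\ge14$, or $n\ge5$ and $m\ge11$. Define the triple by

$$Mb+\lambda=k(n-1),\qquad0\le\lambda<M,\qquad a=k-b-\lambda.\qquad(6)$$

Then $j_A=(m-n)(\kappa-k)$ and $j_B=n(\kappa-k)$, which gives (C0). To check eqn. 5, we use $|k-\kappa|\le1$ and

$$\kappa\ge\frac{M(M^2-1)}{24},\qquad\kappa\ge\frac{M(M^2-1)(M-2)}{120}\quad\text{if }n\ge5.\qquad(7)$$

First, $k(n-1)\ge3\kappa-3\ge M(M-2)$, so $b\ge M-2$. Next,

$$\tbinom M{n-2}=\frac{\kappa n(n-1)}{M+1}\le k(n-1).$$

Both $b\le(\kappa+1)(n-1)/M$ and $\lambda<M$ are less than half of this binomial coefficient. Finally,

$$Ma-\tbinom Mn=X-(\kappa-k)(M+1-n)-(M-1)\lambda,\qquad X=\frac{\kappa(M+1-n)(n-1)}{M+1}.$$

For $n=4$ we have $X=M(M-1)(M-3)/8$. For $n\ge5$ we have $X\ge M(M-1)(M-2)/6$. In both ranges $X\ge M^2+1$, so $X-(M-1)\lambda\ge2M$. Since $e\ne0$ only when $k=\kappa$, the middle inequality of eqn. 5 follows.

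*Small cases.* The following triples satisfy (C0) and eqn. 5.

| $(m,n)$ | $k$ | $(a,b,\lambda)$ | $(j_A,j_B)$ | $k$ | $(a,b,\lambda)$ | $(j_A,j_B)$ |
|---|---|---|---|---|---|---|
| (9,4) | 13 | (8,5,0) | (1,8) | 14 | (8,6,0) | (0,0) |
| (10,4) | 20 | (13,7,0) | (2,8) | 21 | see below | |
| (11,4) | 29 | (14,9,6) | (7,4) | 30 | (20,10,0) | (0,0) |
| (12,4) | 41 | (26,12,3) | (2,1) | 42 | (24,12,6) | (−6,−3) |
| (13,4) | 54 | (32,14,8) | (9,4) | 55 | (40,15,0) | (0,0) |
| (10,5) | 25 | (9,12,4) | (1,1) | 26 | (13,13,0) | (−4,−4) |

Three cases remain. In each, (C0), (C3) and (C4) are checked as above. For (C1), the complement of $p$ is a quadric with at least $M-3$ general kernel vectors. It is a ternary quadric through $M\ge6$ general points, and so is zero. We check (C2).

For $(8,4,8)$ take $(4,4,0)$. Then $\dim\mathcal A=7=b+j_A$ by induction.

For $(8,4,9)$ take $(3,4,2)$ and split with $a^*=2$. The space for $p$ has dimension $10-6-1=3$, and the space for $q$ has dimension $20-18-2=0$. So $\dim\mathcal A\le3<b$.

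For $(10,6,21)$ take $(7,13,1)$. The complement of $A$ is a cubic in nine variables. Counting the coordinate points, it suffices to show that 17 singular points, general except that 11 lie in a hyperplane $\Pi$, impose independent conditions on cubics. That is, they must leave dimension at most $165-153=12$.

Move three more points into $\Pi$. The cubics containing $\Pi$ then form a space of dimension $21-14=7$. The restrictions to $\Pi$ lie in the space $S$ of cubics singular at 14 general points, which has dimension $120-112=8$. They also vanish where $\Pi$ meets the lines joining the three outside points. These are three general points of a general line, and it suffices to show that they impose three conditions on $S$.

If they did not, $S$ would restrict to every line with dimension at most two. Take a general $y\in\Pi$ and a non-zero $f\in S$ with $f(y)=0$. By [2] for 15 points, the gradient at $y$ is an isomorphism from $S$ to $\mathbb C^8$. So the value and derivative at $y$ determine the restriction to any line through $y$, and $f$ vanishes on its tangent hyperplane.

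Hence $f=\ell Q$ with $\ell$ linear. At most seven of the 14 points lie on $\ell=0$, so $Q$ is singular at seven of them and is a square $\ell'^2$. All singular points of $f$ then lie on $\ell'=0$, a contradiction. □

## B. PROOF OF (H): THE HESSIANS

Let $W(m,n,k)$ be the statement that, for general $G$, some $f\in L(G)$ has a Hessian of rank $m-1$ at $g_1$. Both $W$ and (H) pass to smaller $k$. Both are open conditions on regular matrices, so one regular example suffices. Part (a) below is essentially the bound of Mella [15].

**PROPOSITION 8.** *For $k\ge1$, $W(m,n,k)$ holds if (a) $n=3$, $m\ge7$ and $k\le(m-2)(m-3)/6$, or (b) $4\le n\le m/2$ and $k\le\kappa-2$.*

**Proof:** (a) The $m+k$ singular points of the cubic play symmetric roles, so we may test the Hessian at the last coordinate point. For $f=A+tB$, it is the Hessian of the quadric $B$. Place all columns at $t=0$. By (D), this configuration is regular. The quadric satisfies only $k<\binom{m-1}2$ general point conditions, so it can be chosen non-degenerate.

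(b) We use induction on $n$. Take $k=\lfloor\kappa\rfloor-2$ and

$$b=\Big\lfloor\frac{\kappa(n-1)-2}{M}-\frac12\Big\rfloor,$$

so that $1\le b\le k$. We first check $W(m-1,n-1,b)$.

For $n=4$, part (a) requires $b\le(M-1)(M-2)/6$. For $M=6,\dots,10$ the values of $b$ are $3,5,7,9,11$, which satisfy this. For larger $M$ use

$$\frac{3\kappa}M=\frac{M^2-1}8\le\frac{(M-1)(M-2)}6\qquad(M\ge11).\qquad(8)$$

For $n\ge5$, the induction requires $b\le\kappa n/(M+1)-2$. By eqn. 7,

$$\frac{\kappa n}{M+1}-\frac{\kappa(n-1)}M\ge\frac{(M-1)(M-2)(M+1-n)}{120}>2\qquad(M\ge9).\qquad(9)$$

For $(m,n)=(10,5)$ we have $b=11\le12$.

Now split $f=A+tB$, with $b$ columns at $t=\infty$ and the others at $t=0$. By (D), the limit spaces for $A$ and $B$ have dimensions

$$\kappa(M+2-n)-(M+1)k+Mb>M/2,\qquad\kappa n-k-Mb>0.$$

These add up to $N-km$, so nearby configurations are regular and their solution spaces converge.

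Let $z$ be a point placed at infinity. By $W(m-1,n-1,b)$ and the point condition tool, some $B$ in the limit space has a Hessian of rank $M$ at $z$. Its inverse is a non-degenerate quadratic form on the $M$-dimensional space $z^\perp$. Applying (D) with $z$ as one more singular point of $A$ shows that the gradients $\nabla A(z)$ fill a subspace of $z^\perp$ of dimension greater than $M/2$. Such a subspace is not isotropic. So for some $A$, the matrix in eqn. 4 has rank $M+1$ at $\epsilon=0$. This persists for small $\epsilon$. □

To prove (H), assume $4\le n\le m/2$ and $k=\lceil\kappa\rceil-1$, and use the admissible triple of Appendix A. The solution spaces converge to $L_A\oplus L_B$, and $j_A,j_B\ge1$. At a $\beta$ point $z=(x,\sigma)$, the rescaled Hessians of eqn. 4 converge to

$$\begin{pmatrix}\nabla^2B(z)&\nabla(sq)(z)\\ \nabla(sq)(z)^\top&0\end{pmatrix},\qquad A\in L_A,\ B\in L_B.$$

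By semicontinuity, it suffices to show that these matrices have a common kernel of dimension one.

Before the condition $q(x)=0$ is imposed, the forms $q$ make up a space of dimension $j_A+1\ge2$. A ratio of two independent members has non-zero gradient at the general point $x$. So some $A\in L_A$ has $\nabla q(x)\ne0$. Taking $B=0$ shows that every common kernel vector has last coordinate zero.

It remains to show that the matrices $\nabla^2B(z)$, $B\in L_B$, have common kernel $\mathbb Cz$. If $(m,n)\ne(8,4)$, then $W(m-1,n-1,b)$ holds by Proposition 8. For the general choice this follows from eqns. 6, 8 and 9, and for the small cases it is read from the table. By Proposition 7 and the point condition tool, $L_B$ then contains a form whose Hessian has rank $M$.

For $(8,4,8)$, the space $\mathcal B=\mathcal B_0$ has dimension 7 and consists of the multilinear cubics in seven variables singular at four general points. Split this system with three points at zero and one at infinity. The limit spaces have dimensions 1 and 6. The second consists of quadrics in five variables through nine general points, and its general member has rank 5. As in Proposition 8(a), a general member of $\mathcal B$ therefore has a Hessian of rank at least 5 at $z$.

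If that rank is 6, we finish as before. Otherwise its kernel modulo $z$ is a line $U(B)$, which is non-constant by (H) for cubics. A non-constant rational map on $\mathbb P(E)$, with $\dim E\ge3$, stays non-constant on a general $\mathbb P(E_x)$. Indeed, two such hyperplanes meet inside its domain, so constant values on them would agree, and these hyperplanes cover a dense set. Applying this four times gives two members of $L_B$ with different lines $U(B)$. □

## C. PROOF OF (T): TWO POSITIVE POINTS

Let $km=N$ and use the admissible triple of Appendix A. Now $e=2$ and $j_A=j_B=0$. Choose all parameters positive and algebraically independent over $\mathbb Q$, so that they are general.

*The limiting map.* Remove one $\beta$ point. The limit space for $A$ becomes one-dimensional, spanned by a form with $q\ne0$. The limit space $E_0$ for $B$ has dimension $M+1$, and no non-zero member is singular at a general point. In suitable real bases, the map defined by $L(g_1,\dots,g_{k-1})$ therefore converges to

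$$\tau(z,t)=\big(sq(x),\ t\mathbf B(z)\big),\qquad z=(x,s),$$

where $\mathbf B$ is a basis of $E_0$.

It suffices to find positive, non-proportional $z,z'$ such that

$$\mathbf B(z')=\mu\mathbf B(z)\text{ with }\mu>0,\qquad q(x)q(x')>0,\qquad d\mathbf B\text{ is invertible at }z\text{ and }z'.\qquad(10)$$

Indeed, after rescaling $z'$ we can then choose $t,t'>0$ with $\tau(z,t)=\tau(z',t')$. By Euler's identity, $d\tau$ is invertible at both points. Such a pair persists for small $\epsilon$. It also persists when the zero coordinates of $g_1,\dots,g_{k-1}$ are made slightly positive. This is (T).

*A hypersurface.* Dropping one or both of the $\alpha'$ conditions gives spaces $E_0\subset E_1\subset E_2$ of dimensions $M+1$, $M+2$ and $M+3$. The last two map $\mathbb P^M$ onto irreducible non-degenerate varieties

$$Y_1\subset\mathbb P^{M+1},\qquad Y_2\subset\mathbb P^{M+2},$$

both of dimension $M$. The hypersurface $Y_1$ is the projection of $Y_2$ from a general point of $Y_2$. The map $\mathbf B$ is obtained by projecting $Y_1$ from the image $y_0$ of the remaining $\alpha'$ point $z_0$.

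For general $z$, there is exactly one member of $E_1$ singular at $z$, up to scale. Its Hessian $Q$, taken modulo $z$, is the second fundamental form of $Y_1$. It is non-zero because $Y_1$ is not a hyperplane.

We claim that $Q$ has rank at least 3, and that the $s$ direction is not in its kernel. Regard $z$ as the removed $\beta$ point. The member in question is cut out of $\mathcal B$ by $a-1$ point conditions. By Proposition 7, it is enough to prove the claim for a general member of $\mathcal B_0$.

The family of such members is irreducible and invariant under all permutations of the $M+1$ variables. If one coordinate direction were always in the kernel, all would be, and the Hessian would vanish. If the rank were at most 2, the Hessian form, being multilinear, would be a product of two linear forms with disjoint non-empty supports. The unordered pair of supports would be invariant under all permutations, which is impossible. This proves the claim.

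*The degree of $Y_1$ is at least 3.* Projecting a non-degenerate variety of codimension two from a general point of it is birational and lowers the degree by one. If $Y_1$ were a quadric, $Y_2$ would have degree 3 and codimension 2. The ideal of such a variety is generated by the $2\times2$ minors of a $2\times3$ matrix of linear forms [11]. Every linear combination of these minors has rank at most 4. So $Y_1$ would have rank at most 4, and $Q$ would have rank at most 2, a contradiction.

*A real trisecant.* In real affine coordinates centered at $y_0$, write $Y_1$ locally as the graph of

$$h(\xi)=Q(\xi)+O(|\xi|^3),\qquad\xi\in\mathbb R^M.$$

Small $\xi$ correspond to positive points near $z_0$. The Hessian of a multilinear form has zero diagonal, so $Q$ is indefinite. As its rank is at least 3, the cone $Q=0$ is irreducible, and its smooth real points are Zariski dense in it. Choose a general such point $u$. It has two further properties.

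First, $h(\rho u)$ is not identically zero in $\rho$. Otherwise $Y_1$ would contain the whole cone $Q=0$ in its tangent hyperplane at the general point $y_0$. A general section of $Y_1$ by a $\mathbb P^3$ would then be an irreducible surface with two lines through its general point. Such a surface is a plane or a quadric, contrary to the degree bound.

Second, the lowest-order Taylor term of $q$ at $z_0$ does not vanish at $u$. That term is invariant under translation in the $s$ direction, and so are all its factors. Since $Q$ is not invariant, it is not one of them. Hence $q$ has a constant non-zero sign at the points $\rho u'$, for small $\rho>0$ and $u'$ near $u$.

Fix a small $\rho_0>0$ with $h(\rho_0u)\ne0$. Since $\nabla Q(u)\ne0$, we can choose $u'$ near $u$ such that $Q(u')$ and $h(\rho_0u')$ have opposite signs. The analytic function $\rho\mapsto h(\rho u')/\rho$ leaves zero with one sign and has the other sign at $\rho_0$. It therefore takes the same value at two points $\rho_1\ne\rho_2$ of $(0,\rho_0)$, with non-zero derivative at both.

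In polar coordinates, projection from $y_0$ is

$$(u',\rho)\mapsto\big(u',\,h(\rho u')/\rho\big).$$

The two points of $Y_1$ thus lie on one ray from $y_0$, and the projection is a local diffeomorphism at each. The corresponding $z,z'$ satisfy eqn. 10. □
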